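# Symmetric Private Information Retrieval for MDS Coded Storage with Colluding Servers: The Two-File Capacity to Within One Colluder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric private information retrieval (SPIR) from $K$ files, each stored separately on $N$ servers with an $(N,M)$-MDS code, when any $T$ servers may collude ($M,T<N$). The servers share common randomness, decoding is error-free, and neither the code nor the scheme need be linear.

For $K=2$ we give an explicit function $\Delta$, depending on $M/N$, such that the reciprocal of the capacity lies between $\Delta(\frac{T-1}{N})$ and $\Delta(\frac TN)$. This determines the two-file capacity in the limit of many servers, for all ratios $M/N$ and $T/N$. If $T\le M$ and $N$ divides $M(T-1)$, we find the two-file capacity and the least amount of common randomness exactly. Without database-privacy, the two-file capacity equals $[2-(1-\frac MN)(1-\frac{T-1}N)]^{-1}$ whenever $N$ divides $M(T-1)$, and is always within $1/N$ of this value.

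For every $K\ge2$, both capacities are within $\frac1N+\frac2K$ of the positive solution of $R=1-\frac{M+T}{N}+\frac{MT}{N^2KR}$.

## I. Introduction

In private information retrieval (PIR), a user downloads one of several files from a group of servers while hiding which one it wants [1]. Symmetric PIR (SPIR) also protects the database: the user must learn nothing about the remaining files. This requires the servers to share randomness that the user does not know [2].

For long files, efficiency is measured by the capacity, the largest possible ratio of file size to download. The PIR capacity is known for replicated storage [3], for replicated storage with collusion [4], and for MDS coded storage without collusion [5]. The SPIR capacity for replicated storage was found in [6].

Much less is known when coding and collusion occur together. Freij-Hollanti et al. [7] achieved the rate $1-\frac{M+T-1}{N}$ and conjectured a formula for the PIR capacity. Their formula is an upper bound for linear schemes of full support-rank [10], [13], but Sun and Jafar [11] disproved it in general. They also found the two-file capacity for $M=N-1$ and for $(N,M,T)=(4,2,3)$. Recently, [12] improved the two-file rates for $T=2$, proved their optimality among linear schemes on Reed–Solomon codes with $M=2$, and gave a scheme with small error probability for $T\ge3$.

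For SPIR, Wang and Skoglund [8] showed that $1-\frac{M+T-1}{N}$ is the capacity of linear schemes whose masks do not depend on the queries. They conjectured that this is also the general capacity, and noted that the general PIR and SPIR capacities were both open. They later found that, for $T=1$, fully shared randomness gives a larger capacity [9].

In this work, we determine both two-file capacities up to replacing $T$ by $T-1$, and exactly under divisibility and range conditions. We also approximate both capacities for every number of files.

The converse rests on a new inequality, Lemma 6. Suppose that some joint distribution of the queries lets the user decode a file. The lemma bounds how much of that file can stay hidden under any other joint distribution with the same marginals. Its proof uses the variational problem behind strong data processing inequalities [14], [15] to build an entropic analogue of a Harder–Narasimhan filtration.

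The schemes let the user multiply each server's query by a secret invertible matrix. Privacy then holds with query polynomials of degree below $T-1$, which reduces the interference below the Schur product dimension $M+T-1$. We borrow zigzag polynomial matrices from [16], shifted unit vectors from [7], [8], and generic combining of answers from [11].

## II. Model

### A. Notations

We write $[m:n]=\{m,\dots,n\}$, $X_{\mathcal S}=(X_n)_{n\in\mathcal S}$ and $x^+=\max(x,0)$. For $a,b\ge0$, let
$$a\parallel b=\frac{ab}{a+b},\qquad 0\parallel0=0.$$
This function is jointly concave and nondecreasing in each argument. Throughout, $1\le M,T<N$, $K\ge2$, and
$$\mu=\frac MN,\qquad \tau=\frac TN,\qquad \tau'=\frac{T-1}{N}.$$
All random variables take finitely many values.

### B. Problem Description

**Database:** The files $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$. Entropy is measured in files, so $H(W_k)=1$.

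**Storage:** Server (node) $n$ stores $D_n=(D_{n,1},\dots,D_{n,K})$. The share $D_{n,k}$ is a function of $W_k$ with entropy $1/M$, and any $M$ shares of $W_k$ determine it. Thus the files are encoded separately, by possibly nonlinear codes.

**User queries:** The desired index $\kappa$ is uniform on $[1:K]$. If $\kappa=k$, node $n$ receives $Q_n^{[k]}$. Let $\mathcal Q$ be the collection of all $Q_n^{[k]}$.

**Node common randomness:** All nodes know a random variable $S$. The files, $S$, $\mathcal Q$ and $\kappa$ are mutually independent.

**Node answers:** The answer $A_n^{[k]}$ is a fixed, arbitrary function of $(Q_n^{[k]},D_n,S)$. Omitting the subscript denotes the tuple over all nodes.

**$T$-private SPIR:** The pair $(A^{[k]},\mathcal Q)$ must determine $W_k$. As in [8], we require:

- *User-privacy:* $I(\kappa;Q^{[\kappa]}_{\mathcal T},A^{[\kappa]}_{\mathcal T},D_{\mathcal T},S)=0$ whenever $|\mathcal T|=T$.
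- *Database-privacy:* $I((W_k)_{k\ne\kappa};A^{[\kappa]},\mathcal Q,\kappa)=0$.

A PIR scheme need not satisfy database-privacy. By the independence assumptions, user-privacy says exactly that the law of $Q_{\mathcal T}^{[k]}$ does not depend on $k$. Also, $(A^{[k]},Q^{[k]})$ already determines $W_k$.

**Definition 1.** The rate is $R=1/\sum_nH(A_n^{[k]})$, which is the same for all $k$. The capacities $C_{\rm SPIR}$ and $C_{\rm PIR}$ are the suprema of $R$ over all file lengths, storage codes and schemes of the respective kind.

**Definition 2.** The secrecy rate is $H(S)$. Its infimum over all SPIR schemes, of any rate, is denoted by $\rho^*$.

## III. Main Result

For $0\le t<1$, define
$$
\Delta(t)=\begin{cases}
\mu+\dfrac1{1-t}, & t\le\frac{\mu}{1+\mu},\\[2mm]
\dfrac{2-t/\mu}{1-t}, & \frac{\mu}{1+\mu}<t\le\mu,\ \ \mu\ge\frac12,\\[2mm]
\dfrac{1+t}{1-\mu+\mu t}, & \frac{\mu}{1+\mu}<t\le\mu<\frac12,\\[2mm]
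x_0, & \mu<t<\frac12,\\[1mm]
\dfrac1{1-t}, & t>\mu,\ \ t\ge\frac12,
\end{cases}
$$
where $x_0$ is the unique root in $(1,2)$ of
$$\mu(1-t+t^2)x^2-\big((1-t)^2+2\mu+\mu t\big)x+1+2\mu-t=0.\tag{1}$$

**Theorem 1.** *For $K=2$,*
$$\Delta(\tau')\le \frac1{C_{\rm SPIR}}\le\Delta(\tau).$$
*If moreover $T\le M$ and $N$ divides $M(T-1)$, then*
$$
\frac1{C_{\rm SPIR}}=\begin{cases}
\dfrac{1+\mu(1-\tau')-1/N}{1-\tau}, & \tau\le\mu(1-\tau'),\\[2mm]
\dfrac{2-\tau/\mu}{1-\tau}, & \tau>\mu(1-\tau'),\ \ \mu\ge\frac12,\\[2mm]
\dfrac{1+\tau'}{1-\mu+\mu\tau'}, & \tau>\mu(1-\tau'),\ \ \mu<\frac12.
\end{cases}\tag{2}
$$
*Both statements also hold with $1+\rho^*$ in place of $1/C_{\rm SPIR}$.*

**Theorem 2.** *For $K=2$,*
$$2-(1-\mu)(1-\tau')\le\frac1{C_{\rm PIR}}\le2-(1-\mu)(1-\tau).$$
*Equality holds on the left if $N$ divides $M(T-1)$.*

For general $K$, let $\Lambda(c)=\frac12\big(c+\sqrt{c^2+4\mu\tau/K}\big)$. This is the positive solution of $R-\frac{\mu\tau}{KR}=c$.

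**Theorem 3.** *Let $K\ge2$ and $c=1-\mu-\tau$. Then*
$$C_{\rm SPIR}\le C_{\rm PIR}\le\Lambda\big(c+\tfrac1N+\tfrac2K\big).$$
*If $K(1-\mu)(1-\tau)>1$, then $C_{\rm SPIR}\ge\Lambda(c)$. In all cases, both capacities are within $\frac1N+\frac2K$ of $\Lambda(c)$.*

*Remark:*

1. The converses hold for every storage code in the model. The achievable rates are approached by linear schemes on any given generalized Reed–Solomon code.

2. The function $\Delta$ is continuous in $(\mu,t)$. Hence Theorems 1 and 2 give the limits of both two-file capacities as $N\to\infty$ with $\mu,\tau$ fixed.

3. For $(N,M,T,K)=(10,5,3,2)$, we obtain $C_{\rm SPIR}=7/13$, $\rho^*=6/7$ and $C_{\rm PIR}=5/8$. The values conjectured in [8] and [7] are $3/10$, $7/3$ and $10/17$.

4. Let $N\to\infty$ and then $K\to\infty$ in Theorem 3. If $\mu+\tau<1$, the capacities exceed $1-\mu-\tau$ by $\Theta(1/K)$. If $\mu+\tau=1$, they are asymptotic to $\sqrt{\mu\tau/K}$. If $\mu+\tau>1$, they are asymptotic to $\frac{\mu\tau}{(\mu+\tau-1)K}$.

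5. We do not determine the exact capacities for $K\ge3$, or for every finite $(N,M,T)$ with $K=2$. The equality in Theorem 2 does need a hypothesis: for $M=N-1$ and $T\ge2$, the value from [11] lies strictly between our bounds.

## IV. Converse

We first identify the optimization problem behind Theorem 1. Let $0\le\sigma\le t<1$ and $1\le y\le\bar y=1/\max(\mu,t)$. Put
$$
\psi_\sigma(y)=\begin{cases}(1-\sigma)(1-\mu y), & \sigma\le\mu,\\ (1-\sigma y)\parallel\big((1-\sigma)(1/\mu-y)\big), & \sigma>\mu.\end{cases}
$$
This function decreases in $y$, and $\psi_\sigma(1)=(1-\mu)(1-\sigma)$. Define
$$f(y)=2-\psi_\sigma(y),\qquad g(y)=\frac{f(y)-ty}{1-t},\qquad \Gamma(\sigma,t)=\min_{1\le y\le\bar y}\max\{f(y),g(y)\}.$$

**Lemma 4.** *We have $\Gamma(t,t)=\Delta(t)$. If $T\le M$, then $\Gamma(\tau',\tau)$ is the right side of (2). In both cases some minimizer satisfies $y\le f(y)$. Moreover, $\Gamma(\tau',\tau)\ge\Delta(\tau')$ always.*

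*Proof:* In the two cases to be evaluated, $f$ is increasing, $f(1)>1$ and $f(\bar y)=2$. Also, $g(y)\ge f(y)$ if and only if $f(y)\ge y$.

If $t\le\mu$, then $g$ is affine, and its slope has the sign of $\mu(1-\sigma)-t$. If $\sigma=t>\mu$, then
$$(1-t)g(y)=1+\frac{(1-ty)^2}{1+(1-t)/\mu-y},$$
which decreases because $1+(1-t)/\mu>1/t$.

If $g$ is nondecreasing, the minimum is $g(1)$. If $g$ decreases and $\bar y\le2$, it is $g(\bar y)$. Otherwise it is the common value $y=f(y)=g(y)$. The equation $y=f(y)$ gives $y=\frac{1+\sigma}{1-\mu+\mu\sigma}$ when $t\le\mu$, and gives (1) when $\sigma=t>\mu$. These are the stated formulas.

Finally, $\delta\ge\max\{f(y),g(y)\}$ is equivalent to $\delta\ge f(y)+t(\delta-y)^+$. This condition weakens, and the range of $y$ does not shrink, when $t$ decreases. So $\Gamma(\tau',\tau)\ge\Gamma(\tau',\tau')$. $\square$

The next three lemmas concern a general *system*. It consists of a random variable $W$, finitely many functions $D_n$ of $W$, a query tuple $Q=(Q_n)$ independent of $W$, and answers $A_n=f_n(Q_n,D_n)$.

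A *recoupling* is a tuple $\tilde Q$, independent of $W$, such that each $\tilde Q_n$ has the law of $Q_n$. Its answers are $\tilde A_n=f_n(\tilde Q_n,D_n)$. It *decodes* a variable if $(\tilde A,\tilde Q)$ determines that variable.

An *auxiliary* is a variable $X$ such that $(W,X)$ is independent of the queries. Put
$$u(X)=H(W|X),\qquad z(X)=\sum_nH(D_n|X),\qquad a(X)=\sum_nH(A_n|Q_n,X).$$
We omit $X$ when it is constant, and set
$$\omega=z-a=\sum_nH(D_n|A_n,Q_n).$$
Since $I(W;\tilde A|\tilde Q,X)\le a(X)$, every recoupling satisfies
$$u(X)-a(X)\le H(W|\tilde A,\tilde Q,X).\tag{3}$$

Lemma 5 reveals $W$ gradually, starting with the parts that say the most about the answers.

**Lemma 5.** *For every integer $m\ge1$, there are auxiliaries $X(s)$, $0\le s<1$, and a nonnegative measure $\nu$ on the grid $\{0,\frac1m,\dots,\frac{m-1}m\}$ with the following properties. The variable $X(s)$ depends only on $\lfloor ms\rfloor$ and is a constant for $s\ge1-\frac1m$. Writing $u(s),z(s),a(s)$ for the values at $X(s)$,*
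$$z(s)=\nu[0,s],\qquad a(s)\le\int_{[0,s]}\big(r+\tfrac1m\big)\,d\nu(r),\qquad H(W|A,Q)\le\int_0^1u(s)\,ds.\tag{4}$$

*Proof:* Let $J(X)=H(A|Q,X)$. Say that $X'$ refines $X$ if $X$ is a function of $X'$. Call $X$ *$s$-stable* if every auxiliary $X'$ refining $X$ satisfies
$$J(X)-J(X')\le s\,\big(u(X)-u(X')\big).$$

We claim that, if $X$ is $s$-stable, every such $X'$ also satisfies
$$a(X)-a(X')\le s\,\big(z(X)-z(X')\big).\tag{5}$$
Fix $n$. Using fresh randomness, generate $Y$ from $(X,D_n)$ according to the conditional law of $X'$ given $(X,D_n)$. Stability applied to $(X,Y)$ gives
$$
\begin{aligned}
I(A_n;X'|Q_n,X)&=I(A_n;Y|Q,X)\le I(A;Y|Q,X)\\
&\le sI(W;Y|X)=sI(D_n;Y|X)=sI(D_n;X'|X).
\end{aligned}
$$
Summing over $n$ proves (5).

Let $X_m$ be constant. It is $1$-stable by data processing. For $l=m-1,\dots,1$, let $X_l$ minimize $J-\frac lm u$ among the refinements of $X_{l+1}$. A minimizer exists: given each value of $X_{l+1}$, the problem is to attain the lower convex envelope of a continuous function of the law of $W$, and a finite mixture does so by Carathéodory's theorem. Finally let $X_0=(X_1,W)$, at which $J,u,z,a$ all vanish.

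By minimality, $X_l$ is $\frac lm$-stable for $l\ge1$. Comparing $X_l$ with $X_{l+1}$ gives, for $0\le l<m$,
$$J(X_{l+1})-J(X_l)\ge\tfrac lm\big(u(X_{l+1})-u(X_l)\big).$$

Set $X(s)=X_{l+1}$ on $[\frac lm,\frac{l+1}m)$, and give the point $\frac lm$ the mass $z(X_{l+1})-z(X_l)$. The first relation in (4) is immediate, and the second follows by summing (5). For the third,
$$H(W|A,Q)=u(X_m)-J(X_m)\le\sum_{l=0}^{m-1}\big(1-\tfrac lm\big)\big(u(X_{l+1})-u(X_l)\big)=\frac1m\sum_{l=1}^mu(X_l).\qquad\square$$

**Lemma 6.** *Suppose that some recoupling decodes $W$. Then*
$$H(W|A,Q)\le H(W)\parallel\omega.\tag{6}$$
*If in addition $u(X)\le\beta+\gamma z(X)$ for all auxiliaries $X$, where $\beta\ge0$ and $0\le\gamma\le1$, then*
$$H(W|A,Q)\le\gamma\omega+(1-\gamma)(\beta\parallel\omega).\tag{7}$$

*Proof:* Inequality (6) is the case $\beta=H(W)$, $\gamma=0$ of (7). To prove (7), apply Lemma 5. On the last grid interval, (4) gives
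$$\int(1-r)\,d\nu\le\omega+z/m.$$
Fix $c\in[0,1]$. For $s<1-c^2$ use $u(s)\le a(s)$, which follows from (3). For the remaining $s$ use $u(s)\le\beta+\gamma z(s)$. Exchanging the order of integration,
$$H(W|A,Q)\le c^2\beta+\frac zm+\int\Big[r(1-c^2-r)^++\gamma\min(c^2,1-r)\Big]d\nu(r).$$

Let $\theta=\gamma+(c-\sqrt{1-\gamma})^2$. The integrand is at most $\theta(1-r)$. This is clear if $1-r\le c^2$. Otherwise, $\theta(1-r)$ minus the integrand equals $(1-r-c\sqrt{1-\gamma})^2$.

Letting $m\to\infty$ yields $H(W|A,Q)\le c^2\beta+\theta\omega$. Now take $c=\omega\sqrt{1-\gamma}/(\beta+\omega)$, or $c=0$ if $\omega=0$. $\square$

The next lemma handles several files, which may be dependent.

**Lemma 7.** *Let $K\ge1$. Consider a system with $D_n=(D_{n,1},\dots,D_{n,K})$ and $W=(D_n)_n$, with any joint law. Suppose that each $V_k=(D_{n,k})_n$ is decoded by some recoupling. Then*
$$u\le\frac{Kaz}{z+(K-1)a},\tag{8}$$
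*where the right side is $0$ if $z=0$.*

*Proof:* The right side is concave and nondecreasing in $(a,z)$. We may assume $z>0$. With $e=z-u\ge0$, inequality (8) is equivalent to each of
$$a\ge\frac{u}{u+Ke}\,z,\qquad\qquad u-a\le\frac{K-1}K\,(u\parallel Ke).\tag{9}$$

We first show that, if (8) holds for all such systems with $K$ files, then they also satisfy
$$H(W|A,Q)\le u\parallel Ke.\tag{10}$$
By conditioning and concavity, (8) holds for $(u(X),a(X),z(X))$, for every auxiliary $X$. Note that $s^*=u/(u+Ke)$ is an increasing function of $u/z$.

In Lemma 5, let $s_0$ be the first grid point with $z(s_0)>0$ and $u(s_0)/z(s_0)\ge u/z$. The last grid point qualifies, so $s_0$ exists. Then
$$s^*z(s_0)\le a(s_0)\le\int_{[0,s_0]}\big(r+\tfrac1m\big)\,d\nu.$$
In particular $s_0\ge s^*-\frac1m$, and therefore $\int\min(r,s_0)\,d\nu\ge(s^*-\frac1m)z$. For $s<s_0$ we have $u(s)\le\frac uz z(s)$, and $u(s)\le u$ always. Hence
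$$\int_0^1u(s)\,ds\le u-\frac uz\int\min(r,s_0)\,d\nu\le u\big(1-s^*+\tfrac1m\big).$$
Letting $m\to\infty$ gives (10).

Now we prove (8) by induction. For $K=1$ it is (3). For $K>1$, choose $k$ with $H(V_k)\ge u/K$, and a recoupling that decodes $V_k$. Conditioning on $V_k$ gives systems with $K-1$ files. Their average parameters satisfy
$$u'=u-H(V_k)\le\tfrac{K-1}Ku,\qquad z'\le z-\sum_nH(D_{n,k})\le z-H(V_k),$$
so $z'-u'\le e$. By (3), by (10) for $K-1$ files, and by concavity,
$$u-a\le H(W|\tilde A,\tilde Q,V_k)\le u'\parallel\big((K-1)e\big)\le\tfrac{K-1}K(u\parallel Ke).$$
This is (9). $\square$

**Reduction to a system.** Consider any PIR scheme. Fix a set $\mathcal T'$ of $T-1$ nodes, and condition on a value of
$$Z=(S,Q_{\mathcal T'},A_{\mathcal T'}).$$
By user-privacy, the joint law of $Z$ and the files is the same for every desired index. Once $S$ and $Q_{\mathcal T'}$ are fixed, $A_{\mathcal T'}$ depends only on the files. Thus the files remain independent of the other queries given $Z$.

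For $n\notin\mathcal T'$, user-privacy for $\mathcal T'\cup\{n\}$ shows that the conditional law of $Q_n^{[k]}$ does not depend on $k$. So the nodes outside $\mathcal T'$ form a system, in which the query tuples for different desired indices are recouplings of one another.

*Proof of the converse parts of Theorems 1 and 2:* Let $K=2$, and write $Q,A$ for $Q^{[1]},A^{[1]}$. Let $h_t$ be the average of $H(A_{\mathcal S}|Q,W_1,S)$ over all sets of size $t$. Define
$$y=h_T/\tau,\qquad \eta=H(W_2|A,Q,W_1,S)=1-h_N.$$
Han's inequality [18] says that $h_t/t$ is nonincreasing. Hence $h_1\ge y/N$ and $h_{T-1}\ge\tau'y$. Since $h_1\le1/M$ and $h_T\le1$, we have $y\le1/\max(\mu,\tau)$.

If index 2 is desired instead, $h_T$ is unchanged and $h_N$ becomes $1$. So Han's inequality also gives $y\ge1$. We claim that
$$\eta\le\psi_{\tau'}(y).\tag{11}$$

Use the reduction, conditioning also on $W_1$. This gives a system with $W=W_2$ and shares $D_{n,2}$, in which the queries for index 2 decode $W$. Below we average over $Z$, $W_1$ and $\mathcal T'$, using concavity of the bounds in Lemma 6. The average of $H(W|A,Q)$ is $\eta$.

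Put $w=1/\mu-y$. The average of $H(D_{n,2}|A_n,Q_n,W_1,S)$ over $n$ is $1/M-h_1\le w/N$. Thus the average of $\omega$ is at most $(1-\tau')w$.

If $T-1>M$, use (6). The average of $H(W)$ is $1-h_{T-1}\le1-\tau'y$, which gives (11).

If $T-1\le M$, the shares in $\mathcal T'$ and any $M-T+1$ other shares determine $W_2$. Averaging over the choice of the other shares shows that (7) applies with
$$\beta=\sum_{n\in\mathcal T'}H(D_{n,2}),\qquad\gamma=\frac{\mu-\tau'}{1-\tau'},$$
where the entropies are taken in the conditioned system. The average of $\beta$ is at most $\tau'w$. Therefore
$$\eta\le(\mu-\tau')w+(1-\mu)\tau'w=(1-\tau')(1-\mu y),$$
which is again (11).

Let $\delta=H(A|Q)\le1/R$. Since $W_1$ is decoded,
$$\delta=1+H(A|Q,W_1)\ge1+h_N=2-\eta.\tag{12}$$
Together with $\eta\le\psi_{\tau'}(1)$, this proves the converse part of Theorem 2.

Now assume database-privacy. When index 2 is desired, $(A_{\mathcal T},Q_{\mathcal T})$ is independent of $W_1$ for every set $\mathcal T$ of size $T$. By user-privacy the same holds when index 1 is desired. Hence
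$$H(A|Q,W_1)\ge H(A_{\mathcal T}|Q)+H(A|A_{\mathcal T},Q,W_1,S).$$
Averaging over $\mathcal T$ and using Han's inequality gives $\delta-1\ge\tau\delta+h_N-h_T$, that is,
$$(1-\tau)\delta\ge2-\eta-\tau y.\tag{13}$$
By (11)–(13), $\delta\ge\Gamma(\tau',\tau)$.

Finally, database-privacy and decodability make $W_2$ independent of $(A,Q,W_1)$. So
$$H(S)\ge H(A|Q,W_1,W_2)=H(A|Q,W_1)=\delta-1.$$
Thus both $1/R$ and $1+H(S)$ are at least $\Gamma(\tau',\tau)$, and Lemma 4 completes the proof. $\square$

*Proof of the upper bound in Theorem 3:* Use the reduction, with $W$ the data stored outside $\mathcal T'$. Given $Z$, these data determine the answers to every possible completion of the queries. Hence they determine all the files. Lemma 7 applies, and the averages over $Z$ and $\mathcal T'$ satisfy
$$u\ge K-\frac{\tau'}R,\qquad a\le\frac{1-\tau'}R,\qquad z\le\frac{K(1-\tau')}\mu.$$
By concavity and monotonicity, (8) yields
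$$\Big(1-\frac{\tau'}{KR}\Big)\Big(R+\frac{K-1}K\mu\Big)\le1-\tau'.$$
Expanding,
$$R-\frac{\mu\tau}{KR}\le1-\mu-\tau'+\frac{\mu+\tau'}K\le c+\frac1N+\frac2K.\qquad\square$$

## V. Achievability

We first build the queries and the masks. We then assemble them into a scheme for $K$ files and a sharper scheme for two files.

**Storage:** A *stripe* is a polynomial of degree less than $M$. Node $n$ stores its value at $\lambda_n$, where the $\lambda_n$ are distinct. This covers generalized Reed–Solomon codes, since each node can remove its column multiplier. A file consists of many stripes, which permits three operations.

*Field extension.* By grouping stripes, we may work over any finite extension $\mathbb F$ of $\mathbb F_q$. In particular, finitely many nonzero polynomials can be made simultaneously nonzero. We call such a choice *generic*. When we extend the field for this purpose, previously defined query distributions stay unchanged.

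*Node splitting.* Let $r$ be a multiple of the characteristic, and let $\pi(x)=x^r+x$. Each $\pi-\lambda_n$ has $r$ distinct roots in a suitable $\mathbb F$. The map
$$(w_0,\dots,w_{r-1})\mapsto\sum_l x^lw_l(\pi(x))$$
is a bijection from $r$ stripes to the polynomials of degree less than $rM$. Node $n$ can evaluate the result at its $r$ roots. So a scheme for $(rN,rM,rT)$ gives one for $(N,M,T)$ with the same download and common randomness. For bounds that depend only on $\mu,\tau,K$, we may therefore assume that $N,M,T$ are divisible by any given integer.

*Truncated power series.* Let $\mathcal R=\mathbb F[\epsilon]/(\epsilon^m)$. A stripe over $\mathcal R$ is a group of $m$ stripes over $\mathbb F$. In all files we set the coefficient of $\epsilon^{m-1}$ to zero. This costs a factor $1-1/m$ in rate, and we let $m\to\infty$ at the end.

**Queries:** An *$(i,j)$-pair of size $(d,v)$*, where $di=(v-d)j$, consists of a $d\times v$ polynomial matrix $P(x)$ of degree $i$ and a $v\times(v-d)$ polynomial matrix $B(x)$ of degree $j$, with $PB=0$. We require both matrices to have full rank at every point of the algebraic closure, and their leading coefficients to have full rank.

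For $i=j=0$ we use $P=[I\ \ 0]$ and $B=[0\ \ I]^{\rm T}$, of any size. For positive degrees we use a special case of the zigzag construction in [16].

**Lemma 8.** *For $i,j\ge1$, there are $(i,j)$-pairs over $\mathbb F$ whose size is any positive integer multiple of $(j,i+j)$.*

*Proof:* Suppose first that $i$ and $j$ are coprime. Let $p_1<\dots<p_{i+j}$ be the integers in $[0:ij]$ divisible by $i$ or $j$. For $r\in[0:j-1]$ and $s\in[0:i-1]$, put
$$P_{r,l}=x^{p_l-ri}\quad\text{if }ri\le p_l\le(r+1)i,$$
$$B_{l,s}=(-1)^lx^{(s+1)j-p_l}\quad\text{if }sj\le p_l\le(s+1)j,$$
and let all other entries be zero.

A row interval and a column interval share either no point $p_l$ or exactly two consecutive ones. The two contributions cancel, so $PB=0$. The entries of degree zero are pivots at every value of $x$. Each leading coefficient has one nonzero entry per row of $P$, or per column of $B$, in distinct positions. This proves the rank conditions.

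In general, take the pair for $(i,j)/\gcd(i,j)$, replace $x$ by $x^{\gcd(i,j)}$, and form block diagonal copies. $\square$

For any pair and any polynomial column vector $w\ne0$,
$$Pw=0\quad\Longrightarrow\quad w=B\phi\ \text{ for a polynomial vector }\phi\text{ with }\deg\phi=\deg w-j.\tag{14}$$
Indeed, a rational $\phi$ exists by counting ranks. It has no pole because $B$ has full rank everywhere. The degrees add because the leading coefficient of $B$ has full rank. In the same way, a polynomial row vector annihilated by $B$ equals $\phi P$, with the degree of $\phi$ smaller by $i$.

Fix a pair and matrices $E_n\in\mathbb F^{d\times v}$. The user independently draws uniform matrices $G_n\in\mathcal R^{d\times d}$ and a uniform $d\times v$ matrix polynomial $U(x)$ over $\mathcal R$ of degree at most $i$. It forms
$$Q_n=(I+\epsilon G_n)\big(P(\lambda_n)+\epsilon U(\lambda_n)+\epsilon E_n\big).\tag{15}$$
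The first factor is invertible.

**Lemma 9.** *If $i+j\ge T-1$, the law of any $T$ of the matrices (15) does not depend on $E_1,\dots,E_N$.*

*Proof:* Consider the map $\zeta\mapsto\zeta B$ on row vectors over $\mathbb F[x]$ of degree at most $i$. Its kernel consists of the constant combinations of the rows of $P$. So its image has dimension
$$v(i+1)-d=(v-d)(i+j+1),$$
and contains every vector of degree at most $i+j$. Therefore $\zeta B$ can take arbitrary values at any $T$ nodes $\mathcal T$.

The left kernel of $B(\lambda_n)$ is the row space of $P(\lambda_n)$. It follows, row by row, that the $\mathbb F$-linear map
$$(U,(G_n))\mapsto\big(U(\lambda_n)+G_nP(\lambda_n)\big)_{n\in\mathcal T}$$
is onto $(\mathbb F^{d\times v})^T$.

The coefficient of $\epsilon^{l+1}$ in $Q_{\mathcal T}$ is this map applied to the coefficients of $\epsilon^l$ in $U$ and the $G_n$, plus terms involving only lower coefficients and the $E_n$. It is thus uniform given all lower coefficients of $Q_{\mathcal T}$. The constant coefficient is $(P(\lambda_n))_{n\in\mathcal T}$. $\square$

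The matrices $E_n$ will come from the following pattern. Let $1\le M',N'\le N$ and $v'M'\le dN'$. Start with zero matrices $\bar E_n$ of size $d\times v'$. Number nodes, rows and columns from zero. For each $l\in[0:v'M'-1]$, put a one in row $\lfloor l/N'\rfloor$ and column $\lfloor l/M'\rfloor$ of the matrix of node $l\bmod N$. We call this the *$(v',M',N')$-pattern*.

For polynomial vectors $\phi,\chi$ with $\deg\phi<M'$ and $\deg\chi<N-N'$,
$$\bar E_n\phi(\lambda_n)=\chi(\lambda_n)\ \text{ for all }n\quad\Longrightarrow\quad\phi=0.\tag{16}$$
Indeed, each row is nonzero at no more than $N'$ nodes, so $\chi=0$. Each nonzero row is a unit vector, and each unit vector occurs at $M'$ distinct nodes, so $\phi=0$.

**Answers:** Let $\mathcal V$ be a vector space of tuples indexed by the nodes. Write $\mathcal V[\mathcal S]$ for the $\mathbb F$-dimension of its subspace vanishing at all nodes in $\mathcal S$.

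**Lemma 10.** *Consider a linear PIR scheme with files of $L$ symbols and answers of $b$ symbols of $\mathbb F$. For each realization of the queries, let $\mathcal I\subseteq\mathbb F^{Nb}$ be the image of the undesired files. Suppose that always*
$$L+\mathcal I[\mathcal T]\le(N-T)b\qquad\text{for all }|\mathcal T|=T.\tag{17}$$
*Then there is an SPIR scheme with rate $L/(Nb)$ and secrecy rate $Nb/L-1$.*

*Proof:* Let $\mathcal D$ be the image of the desired file. Decodability means that $\dim\mathcal D=L$ and $\mathcal D\cap\mathcal I=0$. Add generic vectors to $\mathcal I$ to obtain a complement $\mathcal K$ of $\mathcal D$. Its projection to the nodes in $\mathcal T$ has dimension
$$\min\{Tb,\ Nb-L-\mathcal I[\mathcal T]\}=Tb.$$

The user chooses a matrix $\Theta$ whose columns are a uniformly random ordered basis of $\mathcal K$, and also sends its $n$th block of rows, $\Theta_n$, to node $n$. The node adds $\Theta_nS$ to its answer, where $S$ is uniform on $\mathbb F^{Nb-L}$.

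Given the original queries, $\Theta_{\mathcal T}$ is uniform among the matrices of full row rank. So user-privacy is preserved. Given all files and queries, the answer tuple is uniform on a coset of $\mathcal K$. This coset determines the desired file and does not depend on the others. $\square$

*Proof of the remaining parts of Theorem 3:* The condition $K(1-\mu)(1-\tau)>1$ is equivalent to $\Lambda(c)>1/K$. Assume it, and take a rational $R$ with $1/K<R\le\Lambda(c)$. Put $\xi=\mu/(KR)<\mu$.

After node splitting, $j=\xi T$ and $i=T-j$ are positive integers. Take an $(i,j)$-pair of size $(d,Kv)$, so that $d=\xi Kv$ and $Mv=RNd$. The inequality $R\le\Lambda(c)$ says $R\le1-\mu-\tau+\xi\tau$, that is,
$$Mv\le d(N-M-i).\tag{18}$$

Each file has $v$ stripes over $\mathcal R$, and $w(x)$ is the column of all $Kv$ stripes. Let $E_n$ be the $(v,M,N-M-i)$-pattern in the columns of the desired file, and zero elsewhere. Node $n$ returns $Q_nw(\lambda_n)$, which has $b=md$ symbols. Lemma 9 gives user-privacy.

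After the factor $I+\epsilon G_n$ is removed, the answer is
$$\chi(\lambda_n)+\epsilon E_nw(\lambda_n),\qquad\chi=(P+\epsilon U)w,\qquad\deg\chi<M+i.$$
If all answers vanish, (16) shows that $\epsilon$ annihilates the desired file. That file is then zero, because its top coefficient is zero. By linearity, it is decodable.

The undesired files contribute only through $\chi$. Since $M+i-T=M-j>0$, we get $\mathcal I[\mathcal T]\le md(M+i-T)$. With (18) and $L=(m-1)Mv$, this gives (17). The resulting SPIR rate tends to $R$, so $C_{\rm SPIR}\ge\Lambda(c)$.

The last assertion of the theorem follows because $\Lambda$ is $1$-Lipschitz, and because $\Lambda(c)\le1/K$ when the condition fails. $\square$

*Proof of the achievability parts of Theorems 1 and 2:* For the general bounds, let $T^*=T$ and split nodes as needed. For the exact results, let $T^*=T-1$ and do not split. Put $\sigma=T^*/N$.

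Each file is a column $w(x)$ of $v=d_0+v_1$ stripes over $\mathcal R$. It is probed by a fixed part and a random part. The fixed part uses a pair $(P^0,B^0)$ of size $(d_0,v)$, chosen in one of two ways.

- **Case 1 ($T\le M$, or $d_0=0$).** Use the $(0,0)$-pair, and put $M_0=M_1=M$.
- **Case 2 ($T>M$, $d_0>0$, $T^*=T$).** Choose an integer $0<M_1<M$. Use a $(T-M,M-M_1)$-pair, and put $M_0=T$.

In both cases $\deg P^0w<M_0$ and $Mv=d_0M_0+v_1M_1$. By (14), $P^0w=0$ implies $w=B^0\phi$ with $\deg\phi<M_1$. Let $C_n$ be a left inverse of $B^0(\lambda_n)$.

The random part uses an $(i,j)$-pair $(P,B)$ of size $(d_1,v_1)$, where
$$j=\sigma M_1,\qquad i=T^*-j,\qquad d_1=v_1M_1/N.$$
For the exact results, $j=M(T-1)/N$ is an integer by hypothesis. We scale $d_0$ and $v_1$ so that both pairs exist. Note that
$$(v_1-d_1)(M_1-j)=d_1(N-M_1-i),$$
since both sides equal $d_1(N-M_1)(1-\sigma)$.

The user draws (15) independently for the two files. For the undesired file, $E_n=0$. For the desired file, choose $E_n$ so that $E_nB(\lambda_n)=\bar E_n$ is the $(v_1-d_1,\,M_1-j,\,N-M_1-i)$-pattern. Lemma 9 gives user-privacy. For each file, node $n$ computes the *output*
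$$\big(P^0(\lambda_n)w(\lambda_n),\ \ Q_nC_nw(\lambda_n)\big).$$

*Step 1: The outputs of the desired file determine it.* Suppose that they all vanish and $w\ne0$. Then $w=B^0\phi$, and $Q_n\phi(\lambda_n)=0$ for all $n$. Let $\epsilon^l\phi_0$ be the lowest nonzero term of $\phi$. We have $l\le m-2$, because the top coefficient of $w$ is zero.

Remove the factors $I+\epsilon G_n$. The coefficient of $\epsilon^l$ shows that $P\phi_0$ vanishes at all nodes. Its degree is less than $M_1+i<N$, so $P\phi_0=0$. By (14), $\phi_0=B\phi'$ with $\deg\phi'<M_1-j$.

The coefficient of $\epsilon^{l+1}$ shows that the vectors $\bar E_n\phi'(\lambda_n)$ are the values of a polynomial of degree less than $M_1+i$. By (16), $\phi'=0$, a contradiction.

*Step 2: Dimensions.* Let $\mathcal V$ and $\mathcal V'$ be the spaces of output tuples of the desired and the undesired file. For $|\mathcal S|=s$,
$$
\begin{aligned}
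\mathcal V[\mathcal S]&\le m\big(d_0(M_0-s)^++d_1(N-s)\big),\\
\mathcal V'[\mathcal S]&\le m\big(d_0(M_0-s)^++d_1(M_1+i-s)^+\big).
\end{aligned}\tag{19}
$$
The first terms count the polynomials $P^0w$ that vanish on $\mathcal S$. The second terms count the remaining outputs when $P^0w=0$. For the undesired file, these are the values of a polynomial of degree less than $M_1+i$, up to the factors $I+\epsilon G_n$.

Put
$$L_0=Mv=d_0M_0+d_1N,\qquad y=\frac{N(d_0+d_1)}{L_0},\qquad\eta=\frac{d_1(N-M_1-i)}{L_0}.$$
We claim that $\eta=\psi_\sigma(y)$. In Case 1,
$$\eta=(1-\sigma)\frac{v_1-d_1}{v}=(1-\sigma)(1-\mu y),$$
and either $\sigma\le\mu$ or $y=1$. In Case 2,
$$1-\tau y=\frac{(1-\tau)v_1M_1}{L_0},\qquad(1-\tau)\Big(\frac1\mu-y\Big)=\frac{(1-\tau)v_1(N-M_1)}{L_0},$$
and applying $\parallel$ to these two numbers gives $\eta$.

The attainable values of $y$ are dense in $[1,1/\max(\mu,\tau)]$. If $T\le M$, vary $d_0/v$ in Case 1. If $T>M$, vary $M_1/M$ in Case 2, where $d_0/d_1=\frac{N(M-M_1)}{M_1(T-M)}$.

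*Step 3: Combining the outputs.* Let $\delta\ge\max\{2-\eta,\,y\}$ and $b=\lceil\delta mL_0/N\rceil$. Each node returns $b$ fixed linear combinations of its two outputs. Since $(t-s)^+\le t(1-s/N)$ for $0\le s,t\le N$, (19) gives
$$\mathcal V[\mathcal S]+\mathcal V'[\mathcal S]\le(1-s/N)\,mL_0(2-\eta)\le(N-s)b.\tag{20}$$

We use the following form of Rado's theorem [17, Sec. 11.2]. Let $F_1,\dots,F_N$ be subspaces of a finite-dimensional space. If $\sum_{n\in\mathcal S}F_n$ has codimension at most $(N-|\mathcal S|)b$ for every $\mathcal S$, then one can choose $b$ vectors from each $F_n$ that together span the space.

Apply this to the dual of $\mathcal V\oplus\mathcal V'$, with $F_n$ the linear functions of the outputs of node $n$. By (20), for each query realization some choice of combinations determines all outputs. This property is the nonvanishing of a minor, and there are finitely many realizations. So one generic choice works for all of them and for both desired indices.

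By Step 1, we obtain a PIR scheme whose download per file symbol tends to $\delta$. Taking $d_0=0$ and $\delta=2-(1-\mu)(1-\sigma)$ proves the achievability part of Theorem 2.

*Step 4: Database-privacy.* Since $\delta\ge y$, we have $b\ge m(d_0+d_1)$. So the generic combinations at each node are also injective on the output of either single file. Hence $\mathcal I[\mathcal T]=\mathcal V'[\mathcal T]$.

The integer $M_1+i=T^*+M_1(1-\sigma)$ exceeds $T^*$, so it is at least $T$. Also $M_0\ge T$ unless $d_0=0$. Thus (19) gives
$$\mathcal I[\mathcal T]\le mL_0(1-\eta-\tau y).$$
As $L=(m-1)L_0$, condition (17) holds whenever $(1-\tau)\delta\ge2-\eta-\tau y$.

By Lemma 10, both $1/C_{\rm SPIR}$ and $1+\rho^*$ are therefore at most $\max\{f(y),g(y),y\}$, for every attainable $y$. Let $y$ approach the minimizer given by Lemma 4. Then this bound tends to $\Gamma(\sigma,\tau)$, which is $\Delta(\tau)$ for $T^*=T$ and the right side of (2) in the exact case. $\square$
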